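# Polynomial-Time Approximation Schemes for Bilevel Tariff Optimization with Single-Peaked Loads and Balanced Storage

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies profit-maximizing electricity tariffs for demand response, an NP-hard bilevel problem, and shows that the order of the time periods makes it approximable. The followers may be any number of deferrable loads, each with a time window, a constant power limit and a single-peaked utility. They may also include any number of lossy storage units with constant power limits, whose upward and downward limits agree within a fixed factor. Suppose that prices are non-negative and that the wholesale price vector is a feasible tariff. Then, for each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a feasible tariff whose *pessimistic* profit is at least the *optimistic* optimum minus $\varepsilon\bar qE$. Here $\bar q$ is the highest admissible price, and $E$ is the total demand of the loads plus the rated throughput of the storage units. A second algorithm attains a $1-\varepsilon$ fraction of the optimum, for any price range, when all followers are single-period loads with single-peaked net utilities and the price floor is the wholesale price. Unless P = NP, the first guarantee is unattainable with two peaks, without the feasibility assumption, or in time polynomial in $1/\varepsilon$.

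**Keywords:** demand response; bilevel optimization; pessimistic case; approximation scheme; single-peaked preferences

## 1. Introduction

In Stackelberg models of demand response, an electricity retailer (the leader) announces a tariff, and the consumers (the followers) then schedule their loads. Kis, Kovács and Mészáros [1] analyzed the model in which each follower solves a continuous knapsack problem. They solved certain one-consumer cases in closed form, and reduced the pessimistic variant, where ties are broken against the leader, to the optimistic one. With many consumers, however, the optimistic variant is itself NP-hard [2]. The mixed-integer program of [1] began to exceed its time limit at 20 consumer groups. Batteries, heating and cooling, and suboptimal responses were left for future research.

The underlying question is whether a retailer with many different consumers can efficiently compute a tariff that is nearly optimal, however the consumers break ties. For arbitrary utilities, the answer is negative. Arbitrary utilities, though, ignore the fact that the periods are ordered. In the case study of [1], each load has a time window and loses value as it is postponed. This paper shows that such structure changes the answer, even when every consumer has its own window, preferred time, waiting cost and duration.

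**Main results.** Let OPT be the optimistic optimum under price bounds and an average price cap.

- Suppose that all followers are loads that fit into one period, that utility minus wholesale price is single-peaked, and that the price floor is the wholesale price. Then a pessimistic profit of $(1-\varepsilon)\,\mathrm{OPT}$ can be reached in polynomial time for each fixed $\varepsilon$ (Theorem 1).
- The main result (Theorem 2) covers single-peaked loads of arbitrary durations together with balanced storage units, all with constant power limits. It requires non-negative prices and a feasible wholesale price vector. The pessimistic profit is at least $\mathrm{OPT}-\varepsilon\bar qE$, and the same bound holds for slightly suboptimal responses. A dishwasher contributes only one cycle to $E$, however long its window is. For loads with fixed total demands, the guarantee becomes relative whenever a flat markup of a fixed fraction of $\bar q$ is feasible (Corollary 1).
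- Unless P = NP, neither single-peakedness nor the feasibility assumption can be removed from Theorem 2, and no fully polynomial scheme exists (Theorem 3).

The main difficulty comes from devices of very different durations. To evaluate them, a dynamic program must remember a logarithmic number of periods, which leads to quasi-polynomial time. The central step of the paper encodes these periods with a constant number of bits each, on average.

**Structure of the paper.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 removes tie-breaking from the objective. Single-period loads are treated in Section 5, and the general case in Section 6. Section 7 proves the hardness results, and Section 8 concludes.

## 2. Literature Review

Bilevel tariff models have been developed for flexible heating [3], for prosumers with batteries [4,5], and for the design of time-of-use schedules [6]. They are typically solved through single-level reformulations or heuristics, without a polynomial-time guarantee on the profit. Akian et al. [7] gave a polynomial algorithm for a related optimistic model, in which the leader values only the balance of the load.

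Single-period loads are unit-demand buyers in the sense of algorithmic pricing. Guruswami et al. [8] proved that pricing for such buyers is APX-hard. They solved the case where each buyer has a constant value on an interval, and Besbes and Lobel [9] studied a stationary model of this kind. The closest result is due to Chawla et al. [10], who gave an approximation scheme for unit-demand buyers that all rank the items in the same order. For explicitly listed buyers, this is the case of Theorem 1 in which all peaks are at the last period and there are no costs or price caps. The separation of prices into distant bands in Section 5 follows their approach, with the shifting technique of Baker [11].

In the highway problem, each customer buys a whole interval or nothing. A quasi-polynomial scheme [12] for it was improved to a polynomial one by Grandoni and Rothvoß [13]. Recording cumulative quantities at geometric scales, as in Section 6, is borrowed from these works. A highway customer observes a single sum, whereas a deferrable load compares several price levels, which may lie at very different distances from its preferred time. The encoding in Section 6.4 is introduced for this reason.

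Lemma 1 is a form of a known perturbation argument. It appears in bilevel optimization as the method of Molodtsov, see [14], and in pricing as a discounting argument attributed to Nisan, see [15].

## 3. Problem Definition

There are $T\ge2$ periods with wholesale prices $c_t$, and all data are rational. The leader chooses a tariff from the non-empty set

$$P=\Big\{q:\ q^l\le q\le q^u,\ \sum_{t=1}^Tq_t\le QT\Big\},$$

where $q^l\ge0$ and $\bar q=\max_tq^u_t>0$. Each of the $m$ followers has an interval $W_i$ of periods, its *window*, outside which its consumption $x_{it}$ is zero. There are two kinds of followers.

**Definition 1.** *A* deferrable load *maximizes $\sum_t(u_{it}-q_t)x_{it}$ subject to*

$$D_i^l\le\sum_tx_{it}\le D_i^u,\qquad 0\le x_{it}\le r_i\quad(t\in W_i),$$

*where $0\le D_i^l\le D_i^u\le r_i|W_i|$. Its* weight *is $E_i=D_i^u>0$. It is a* single-period load *if $D_i^u\le r_i$.*

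This is the follower of [1] with a constant power limit on its window. Inflexible demand is represented by loads with one-period windows. A sequence on $W_i$ is *single-peaked* if it is non-decreasing up to some period, its *peak*, and non-increasing afterwards.

**Definition 2.** *A* storage unit*, with its window renumbered as $1,\dots,n$, maximizes $-\sum_tq_tx_t$ subject to*

$$x_t=\max\{z_t,\eta z_t\},\qquad y_t=\rho y_{t-1}+z_t,\qquad y_0=y_n=0,$$

$$-r^-\le z_t\le r^+,\qquad -C_t^-\le y_t\le C_t^+,$$

*where $\eta,\rho\in[0,1]$. Let $r=\max\{r^-,r^+\}>0$, and let $C>0$ be the largest of the $C_t^\pm$. The unit is* $\kappa$-balanced *if $r^\pm\ge\kappa r$ and all $C_t^\pm\ge\kappa C$. Its* weight *is $E_i=rn$.*

For a battery, $y$ is the deviation from a reference charge, $\eta$ is the round-trip efficiency, and $\rho$ accounts for self-discharge. A thermostatic load with first-order dynamics is its nominal consumption plus a unit with $\eta=1$, where $y$ measures the temperature deviation. All parameters may differ between units.

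Let $E=\sum_iE_i$. Let $V_i(q)$ be the optimal value of follower $i$, and $V=\sum_iV_i$. The *regret* of a feasible response $x$ is $V(q)$ minus the sum of the followers' objective values at $x$. The leader's profit is

$$p(q,x)=\sum_{i,t}(q_t-c_t)x_{it}.$$

Its maximum and minimum over the responses of zero regret are denoted by $F_o(q)$ and $F_p(q)$, and $\mathrm{OPT}=\max_{q\in P}F_o(q)$. The general case is studied under two assumptions.

**Assumption 1.** *The utility of every load is single-peaked, and every storage unit is $\kappa$-balanced for a fixed $\kappa\in(0,1]$.*

**Assumption 2.** *The wholesale price vector is a feasible tariff, i.e., $c\in P$.*

## 4. Preliminaries

The profit is discontinuous in the tariff, but the followers' values are not. Every feasible schedule satisfies $\sum_t|x_{it}|\le E_i$, and hence

$$|V_i(q)-V_i(q')|\le E_i\,\|q-q'\|_\infty. \tag{1}$$

It is therefore useful to express the profit through $V$. For $\alpha\in(0,1)$, define

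$$q^\alpha=(1-\alpha)q+\alpha c,\qquad \Phi(q)=V(q^\alpha)-V(q).$$

**Lemma 1.** *For every tariff $q$, $\Phi(q)\ge\alpha F_o(q)$. Every response $x$ with regret at most $\gamma$ at $q^\alpha$ satisfies*

$$p(q^\alpha,x)\ge\frac{1-\alpha}{\alpha}\,\big(\Phi(q)-\gamma\big).$$

**Proof.** For a fixed $x$, passing from $q$ to $q^\alpha$ raises the followers' total objective by $\alpha p(q,x)$. If $x$ is optimal at $q$, this gives $\Phi(q)\ge\alpha p(q,x)$. If $x$ has regret at most $\gamma$ at $q^\alpha$, it gives $\alpha p(q,x)\ge V(q^\alpha)-\gamma-V(q)$. Finally, $p(q^\alpha,x)=(1-\alpha)p(q,x)$. □

Under Assumption 2, $q\in P$ implies $q^\alpha\in P$. Letting $\alpha\to0$ then shows that the pessimistic supremum equals OPT.

## 5. The Special Case with Single-Period Loads Only

In this section, all followers are single-period loads and $q^l=c$. In place of Assumption 1, the net utilities $v_{it}=u_{it}-c_t$ are single-peaked. Put $v_{it}=-\infty$ outside $W_i$. A tariff is described by its margins $d=q-c\ge0$, scaled to be at most 1.

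Load $i$ behaves as two unit-demand *customers*. The first has weight $D_i^l$ and must choose a period. The second has weight $D_i^u-D_i^l$ and also has an outside option, with value and margin 0.

Let $1/\alpha\ge7$ be an integer, and $\delta=\alpha^2$. Once the customers' choices are fixed, the optimistic variant is a linear program. Hence it has an optimal vector $d^\star$ whose positive entries are at least $2^{-N}$, for an integer $N$ polynomial in the input size.

The *levels* are the numbers $(1-\delta)^h$ for $h=0,\dots,N/\delta$. Let $G$ be the least integer with $(1-\delta)^G\le\delta$, and put level $h$ into group $\lfloor h/G\rfloor$. For a given *shift* $o$, delete the groups congruent to $o$ modulo $1/\alpha$. The maximal runs of remaining levels are the *bands* $1,2,\dots$, numbered from the cheapest. Band 0 consists of the additional level 0.

A band has at most $G/\alpha$ levels, and each of them is at most $\delta$ times any level of a higher band. A margin vector is *banded* if all its entries belong to bands.

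**Definition 3.** *Let $d$ be banded and $b\ge1$. Put $d^b_s=d_s$ for options $s$ in band $b$, and $d^b_s=0$ for options in lower bands. A period $t$ of band $b$ in a customer's window is* acceptable *if*

$$v_t-(1-\delta)d_t\ge v_s-d_s^b\quad\text{for every option } s \text{ in bands } 0,\dots,b.$$

*Let $g_b$ be the largest margin of an acceptable period of band $b$, or 0 if there is none. Let $\Gamma(d)$ be the weighted sum of $\sum_bg_b$ over the customers.*

**Lemma 2.** *Every banded $d$ satisfies $F_p(c+(1-\alpha)d)\ge(1-3\alpha)\Gamma(d)$.*

**Proof.** No customer contributes a negative profit. Consider a customer with some $g_b>0$, take the highest such $b$, and let $g_b=d_t$ with $t$ acceptable. The separation of the bands gives $\sum_{b'}g_{b'}\le d_t/(1-\delta)$.

Let $s$ be a best option at the margins $(1-\alpha)d$. If $s$ is in a higher band, then $d_s\ge d_t$. Otherwise,

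$$v_s-(1-\alpha)d_s\ge v_t-(1-\alpha)d_t,\qquad v_t-(1-\delta)d_t\ge v_s-d_s.$$

Adding these gives $d_s\ge(1-\alpha)d_t$. In both cases, the margin paid is at least $(1-\alpha)^2(1-\delta)\sum_{b'}g_{b'}$. □

**Lemma 3.** *For some shift, there is a feasible banded $d$ for which the weighted sum of $\max_bg_b$ is at least $(1-3\alpha)\mathrm{OPT}$.*

**Proof.** For each customer paying $d_t^\star>0$ in the optimistic solution, consider the group of the largest level not exceeding $d_t^\star$. Call the customer *good* if this group is congruent to neither $o$ nor $o-1$. By averaging over $o$, the good customers contribute at least $(1-2\alpha)\mathrm{OPT}$ for some shift. Obtain $d$ by rounding $d^\star$ down to the remaining levels, including 0. This preserves feasibility.

Take a good customer who chose $t$, and let $b$ be the band of $d_t$. Then $d_t\ge(1-\delta)d_t^\star$, so it suffices to show that $g_b\ge d_t$. Let $s$ maximize $v_s-d_s^b$ over the bands $0,\dots,b$. If $d_s^b\ge d_t$, then $s$ is acceptable and $g_b\ge d_t$. Otherwise $d_s^\star-d_s^b\le\delta d_t$, by the following two cases.

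- If $s$ is in band $b$, then $d_s^\star<d_t$. No level between $d_s$ and $d_t$ was deleted, so $d_s\ge(1-\delta)d_s^\star$.
- If $s$ is in a lower band and $d_s^\star>0$, then $d_s^\star$ lies below all of band $b$. The cheapest group of this band is then complete and congruent to $o-1$, so it lies below $d_t$. Hence $d_s^\star\le\delta d_t$.

Consequently, $v_t-d_t\ge v_t-d_t^\star\ge v_s-d_s^\star\ge v_s-d_s^b-\delta d_t$, and $t$ is acceptable. □

**Theorem 1.** *Suppose that all followers are single-period loads with single-peaked net utilities, and $q^l=c$. For every fixed $\varepsilon>0$, a tariff $q\in P$ with $F_p(q)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.*

**Proof.** Take $\alpha\le\varepsilon/7$. If $\mathrm{OPT}=0$, the tariff $c$ suffices. Otherwise, enumerate the shift of Lemma 3 and a power of two $\Theta$ with $\Theta\le\mathrm{OPT}<2\Theta$. There are polynomially many candidates.

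Round each weighted term of $\Gamma$ down to a multiple of $\alpha\Theta/(2m)$, and truncate totals at $2\Theta$. Lemma 3 uses one term per customer, so some feasible banded vector has a rounded objective of at least $(1-4\alpha)\mathrm{OPT}$. The rounded objective takes $O(m/\alpha)$ values, and it is maximized as follows.

In subproblem $(a,a',b)$, the periods $a<a'$ are in bands below $b$, or are the dummy periods $0$ and $T+1$. The periods strictly between them must receive bands at least $b$, subject to their upper bounds. The objective consists of the terms $g_{b'}$, $b'\ge b$, of the customers whose peaks lie strictly between $a$ and $a'$, with $g_0=0$. For each objective value, a table stores the least sum of margins. The whole problem is $(0,T+1,0)$. Beyond the last band, a subproblem is feasible only if $a'=a+1$.

By single-peakedness, a period beyond $a$ or $a'$ has no higher value than that endpoint, which counts as free. It is therefore not acceptable, and it does not affect which periods are acceptable. Among the periods of one level on one side of the peak, only the nearest matters. Thus $g_b$ is determined by $a$, $a'$, and a list giving, for each level of band $b$, its last occurrence up to the peak and its next occurrence after the peak, within $(a,a')$.

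The periods of band $b$ cut $(a,a')$ into gaps, which are subproblems for $b+1$. A customer whose peak is itself in band $b$ has no terms in higher bands. Scan the gaps from left to right, using the list as the state. A transition turns the earliest "next" entry into a "last" entry, and chooses a later occurrence of that level, or none. There are $T^{O(G/\alpha)}$ states. Each step adds the margin of the new period and the relevant terms $g_b$, and combines the result with the table of the gap by minimum-sum convolution.

From the final table, take the best $d$ that respects the average cap. By Lemma 2, the feasible tariff $c+(1-\alpha)d$ has a pessimistic profit of at least $(1-7\alpha)\mathrm{OPT}$. Return the candidate with the largest $F_p$. □

## 6. The General Case with Multi-Period Loads and Storage

Assumptions 1 and 2 hold throughout this section. Prices and utilities are scaled so that $\bar q=1$. Let $1/\varepsilon$ be a positive integer, and set

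$$\alpha=\frac\varepsilon2,\qquad\delta=\frac{\varepsilon^2}{200},\qquad L=\Big(\frac1\delta+1\Big)^2,\qquad R=\Big\lceil\frac{70L}{\delta^4\kappa^2}\Big\rceil,\qquad J=\lfloor\log_2T\rfloor.$$

### 6.1. Tariffs as Strings

A tariff $q$ produces a string $\sigma$ over $L$ letters, with $\sigma_t=(\lfloor q_t/\delta\rfloor,\lfloor c_t/\delta\rfloor)$. The *cost* of a letter in period $t$ is the least price in $[q_t^l,q_t^u]$ that produces it, or $\infty$ if there is none. A string is *feasible* if its total cost is at most $QT$. The feasible strings are exactly those produced by tariffs in $P$.

A *price table* $\pi$ assigns a price in $[0,1]$ to each letter, and so defines a price vector $\pi\circ\sigma$. For times $t=0,\dots,T$, let $n_\ell(t)$ count the occurrences of letter $\ell$ up to $t$. Put $f_{\ell j}(t)=\lfloor n_\ell(t)/2^j\rfloor$. For $b\le b'$, the number $2^j(f_{\ell j}(b')-f_{\ell j}(b))$ differs by at most $2^j-1$ from the count of $\ell$ in $(b,b']$.

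**Definition 4.** *A* probe *consists of a scale $j\in\{0,\dots,J\}$, a time $a$ called its anchor, and at most $R$ times called its breakpoints. Its* reading *on a string is the array*

$$A_{\ell b}=f_{\ell j}(b)-f_{\ell j}(a),\quad\text{truncated to }[-R,R],$$

*over all letters $\ell$ and breakpoints $b$. A follower of weight $w$ is* readable *if it has a probe from whose reading its value at $\pi\circ\sigma$ can be estimated within $6\delta w$, in polynomial time, for every price table $\pi$ and every string $\sigma$.*

The probes constructed below are computable in polynomial time.

### 6.2. Deferrable Loads

**Lemma 4.** *Every single-peaked load is readable.*

**Proof.** The follower index is omitted. By linear programming duality,

$$V(q)=\min_\lambda\Big\{\varphi(\lambda)+r\sum_{t\in W}(u_t-q_t-\lambda)^+\Big\},\qquad\varphi(\lambda)=\max\{\lambda D^l,\lambda D^u\}.$$

Let $\lambda_0$ be a minimizer for $q=0$. In terms of one-sided derivatives,

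$$r\,|\{t:u_t>\lambda_0\}|\le\varphi'_+(\lambda_0)\le D^u,\qquad r\,|\{t:u_t\ge\lambda_0\}|\ge\varphi'_-(\lambda_0).$$

Hence, for every $q\in[0,1]^T$, the minimized expression has a non-negative right derivative at $\lambda_0$ and a non-positive left derivative at $\lambda_0-1$. So $\lambda$ can be restricted to $[\lambda_0-1,\lambda_0]$.

Put $\hat u_t=\min\{u_t,\lambda_0+1\}$ and $N(\theta)=|\{t\in W:\hat u_t-q_t>\theta\}|$. Then

$$V(q)=r\sum_{t\in W}(u_t-\hat u_t)+\min_{\lambda_0-1\le\lambda\le\lambda_0}\Big\{\varphi(\lambda)+\int_\lambda^{\lambda_0+1}\min\{rN(\theta),D^u\}\,d\theta\Big\}. \tag{2}$$

Without the cap $D^u$, this merely rewrites the dual. The cap is active only to the left of some $\theta_0\le\lambda_0$. There the expression is non-increasing in $\lambda$, with or without the cap, so the minimum is unaffected.

Round $\hat u$ down to the grid $\lambda_0+\delta\mathbb Z$. The new count lies between $N(\theta+\delta)$ and $N(\theta)$, so each integral in (2) changes by at most $\delta D^u$.

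For $q=\pi\circ\sigma$, the new count is the sum over $\ell$ of the occurrences of $\ell$ in $\{t:\hat u_t>\theta+\pi_\ell\}$. For $\theta\ge\lambda_0-1$, there are at most $2/\delta$ non-empty sets of this form. Each is an interval $(b,b']$ containing the peak. Take their ends as breakpoints and the peak as anchor. With $k=D^u/r\le T$, let $j$ be the largest integer with $2^j\le\max\{1,\delta k/L\}$. Then $2^j-1\le\delta k/L$ and $R2^j\ge k$.

Estimate each count by $2^j(A_{\ell b'}-A_{\ell b})$, where $A_{\ell b'}\ge0\ge A_{\ell b}$. Fix $\theta$. If none of the entries used was truncated, the integrand changes by at most $rL(2^j-1)\le\delta D^u$. If one was truncated, both the true and the estimated count are at least $R2^j\ge k$, and both integrands equal $D^u$. The range of integration has length at most 2, so the total error is at most $3\delta D^u$. The estimate is the minimum of an explicit piecewise linear function of $\lambda$. □

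### 6.3. Storage Units

**Lemma 5.** *A $\kappa$-balanced storage unit $i$ can be replaced by readable units whose windows partition $W_i$ and whose weights sum to $E_i$. For all prices in $[0,1]$, this changes its value by at most $5\delta E_i$.*

**Proof.** Scale energy so that $r=1$, and put $S(t)=\sum_{h=0}^{t-1}\rho^h$. Since $|y_t|\le S(n)$ always holds, the state limits can be truncated at $k=\min\{C,S(n)\}\le n$. They then lie in $[\kappa k,k]$. Note also that a change of $z$ changes the cost by at most its $\ell_1$-norm.

*Cutting the window.* Let $\Lambda=\lceil k/(\delta\kappa)\rceil$. If $n\ge2\Lambda/\delta$, cut the window into pieces with lengths in $[\Lambda/\delta,2\Lambda/\delta)$. Otherwise, keep it as one piece. Requiring $y=0$ at the cuts turns the pieces into independent units, and cannot increase the value.

Conversely, take a feasible trajectory. Let $\theta_t$ be the minimum of 1 and $1/\Lambda$ times the distance from $t$ to the nearest cut. The trajectory $\tilde y_t=(1-\delta)\theta_ty_t$ vanishes at the cuts and respects the state limits. Its control is

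$$\tilde z_t=(1-\delta)\big(\theta_tz_t+\rho(\theta_t-\theta_{t-1})y_{t-1}\big).$$

The second term in the bracket has absolute value at most $k/\Lambda\le\delta\kappa\le\delta r^\pm$, so $\tilde z$ is feasible. Moreover, $|\tilde z_t-z_t|\le\delta$, except in at most $2\Lambda$ periods per cut, where it is at most 2. There are at most $\delta n/\Lambda$ cuts, so the value drops by at most $5\delta n$.

*Permuting within blocks.* Consider a piece. Its length $n'$ is at least $k$. Also $S(n')\ge k/2$: if $\rho^{n'}\le1/2$, then $S(n')\ge S(n)/2$, and otherwise $S(n')\ge n'/2$. Divide the piece into at most $2n'/\beta$ blocks of length at most

$$\beta=\max\{1,\lfloor\delta\kappa k/8\rfloor\}.$$

Suppose that the letter counts of two strings differ by at most $\Delta$ for every letter and block. Permutations within the blocks then match their letters in all but $2L\Delta n'/\beta$ periods. Apply these permutations to an optimal control $z$ for the first string, obtaining $z'$ with trajectory $y'$. The cost of $z'$ under the second string exceeds the cost of $z$ under the first by at most $2L\Delta n'/\beta$.

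If $\beta=1$, then $z'=z$ is feasible. Otherwise $8\beta\le\delta\kappa k$. The partial sums $Z_t$ of $z'-z$ vanish at block ends, so $|Z_t|\le2\beta$. Summation by parts gives

$$|y'_t-y_t|=\Big|Z_t-(1-\rho)\sum_{s<t}\rho^{t-1-s}Z_s\Big|\le4\beta.$$

Subtract $\xi=y'_{n'}/S(n')$ from every control, where $|\xi|\le8\beta/k\le\delta\kappa$. The end state becomes zero, and all states are within $8\beta\le\delta\kappa k$ of $y$. Therefore $(1-\delta)(z'-\xi)$ is feasible, and it differs from $z'$ by at most $2\delta$ in each period. By symmetry, the values under the two strings differ by at most

$$2\delta n'+2L\Delta n'/\beta. \tag{3}$$

*The probe.* Take the start of the piece as anchor and the block ends as breakpoints. Let $j$ be the largest integer with $2^j\le\max\{1,\delta\beta/L\}$. From $k\le16\beta/(\delta\kappa)$, it follows that $n'\le34\beta/(\delta^3\kappa^2)$. Hence there are at most $R$ breakpoints, and $n'/2^j+1\le R$, so no entry is truncated.

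The reading thus gives every block count within $2^j-1\le\delta\beta/L$. In each block, choose non-negative integer counts within these tolerances that sum to its length. Form any string with these counts, and solve the unit's problem for it. This is a linear program, since prices are non-negative. By (3) with $\Delta=2\delta\beta/L$, the error is at most $6\delta n'$. □

### 6.4. Optimization over Strings

**Proposition 1.** *Let a list of probes be given. Each has a weight $w>0$ and a polynomial-time computable score in $[-w,w]$ that depends only on its reading. Let $E$ be the total weight. For fixed $L$, $R$ and $\delta$, a feasible string whose total score is within $\delta E$ of the maximum over feasible strings can be found in polynomial time.*

**Proof.** Scale weights and scores so that $E=T+1$.

*Marks.* A *mark* is a triple $(\ell,j,h)$ of a letter, a scale and an integer. Its *position* is the first time $t\in\{0,\dots,T\}$ with $f_{\ell j}(t)\ge h$, or $T+1$ if there is none. It is *live* at time $t$ if its *offset* $h-f_{\ell j}(t)$ lies in $\{1-R,\dots,R\}$. These times form an interval, its *lifespan*. Marks that are never live are ignored. For a probe with anchor $a$ and scale $j$,

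$$A_{\ell b}+R=\big|\{h:\ (\ell,j,h)\text{ is live at }a\text{ and has position at most }b\}\big|. \tag{4}$$

Fix a time $t$, a letter $\ell$ and an offset $d$. The corresponding mark of scale $j$ has lifespan

$$I_j=\{t':\ d-R\le f_{\ell j}(t')-f_{\ell j}(t)\le d+R-1\}.$$

The permitted range contains 0. Since $f_{\ell,j+1}=\lfloor f_{\ell j}/2\rfloor$, the difference at scale $j+1$ lies between 0 and the difference at scale $j$. Hence

$$I_0\subseteq I_1\subseteq\dots\subseteq I_J. \tag{5}$$

*Zones.* Let $w_j(t)$ be the total weight of the probes with scale $j$ and anchor $t$. Define measures on $\{0,\dots,T\}$ by

$$\mu_0(t)=w_0(t)+1,\qquad\mu_{j+1}(t)=w_{j+1}(t)+\tfrac12\mu_j(t).$$

Each has mass at most $2E$, and their masses sum to at most $4E$. The *rank* of a non-empty interval $I$ at scale $j$ is $\lceil\log_2(2^j\mu_j(I))\rceil$. It lies between 0 and $H=\lceil\log_2(2TE)\rceil$. Because $2^j\mu_j$ is non-decreasing in $j$, the ranks along a chain (5) are non-decreasing.

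For each $j$, represent the times by consecutive real segments of lengths $\mu_j(t)$. For integers $\nu$ and $e\in\{0,\dots,H\}$, the *zone* $(j,e,\nu)$, of rank $e$, consists of the times whose segments lie in $[\nu2^{e-j},(\nu+2)2^{e-j}]$. A time belongs to at most two zones of a given scale and rank. Every interval $I$ is contained in a zone $Z$ of the same rank, and then

$$\mu_j(Z)\le4\mu_j(I). \tag{6}$$

*Cells.* Let $M=128R^2L/\delta$. For a non-empty zone $Z$ of scale $j$, place the weight of every scale-$j$ probe anchored in $Z$ on each of its breakpoints. The total placed is at most $R\mu_j(Z)$. Scan $0,\dots,T+1$, and close the current interval as soon as its weight exceeds $R\mu_j(Z)/M$. This yields at most $M$ intervals, the *cells* of $Z$.

A cell $[s,s']$ *straddles* $b$ if $s\le b<s'$. The breakpoints straddled by one cell carry weight at most $R\mu_j(Z)/M$. For any other $b$, knowing that a position lies in the cell determines whether it is at most $b$.

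*States.* A *label* of a mark is a zone of its scale together with one cell of that zone. A *state* at time $t$ consists of the counts $n_\ell(t)$ and a label for every live mark. All its zones must contain $t$. For each letter and offset, their ranks must be non-decreasing in $j$.

There are at most $2^{H+J+1}$ non-decreasing rank sequences. Given its rank, a label has at most $2M$ possibilities. The number of states at one time is therefore at most

$$(T+1)^L\big(2^{H+J+1}(2M)^{J+1}\big)^{2RL}=T^{O(RL\log M)}.$$

A transition from time $t-1$ to $t$ appends a letter $\ell$ and updates the counts. Marks live at both times keep their labels. For every $j$ such that $2^j$ divides $n_\ell(t)$, the cell of the mark $(\ell,j,n_\ell(t)/2^j)$ must contain $t$.

At time 0, the counts are zero, and the cells of the marks with $h\le0$ must contain 0. At time $T$, the cells of the marks with positive offset must contain $T+1$. Thus, along every complete path, each mark has one label, and its cell contains its true position.

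*Rewards.* In a state at its anchor, a probe is *blind* if the cell of some live mark of its scale straddles one of its breakpoints. A blind probe earns $-w$. Any other probe earns its score, since (4) determines its reading. The reward of a complete path is thus at most the total score of its string.

Now take an optimal string. Label each mark with a zone that contains its lifespan $I$ and has the same rank, and with the cell containing its position. By (5), this defines a complete path. By (6), a mark of scale $j$ blinds probes of total weight at most $4R\mu_j(I)/M$. Exactly $2RL$ marks of each scale are live at any time, so the total blind weight is at most

$$\frac{4R}{M}\cdot2RL\cdot4E=\frac{\delta E}{4}.$$

The reward of this path is therefore within $\delta E/2$ of the optimal score.

*The average cap.* Round the reward of each state down to a multiple of $\delta E/(2(T+1))$. This loses at most $\delta E/2$ on a path, and the partial sums take $O(T/\delta)$ values. For every state and partial sum, compute the least cost of a path reaching it. Return the string of a best complete path of cost at most $QT$. □

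### 6.5. Solution of the Pessimistic Variant

Define two price tables by $\pi_{(k,k')}=k\delta$ and $\pi'_{(k,k')}=(1-\alpha)k\delta+\alpha k'\delta$.

**Algorithm 1.** APPROXIMATE TARIFF

1. Cut the storage units as in Lemma 5.
2. Form the probe of each resulting follower, with that follower's weight $w$. Its score is the estimated value under $\pi'$ minus that under $\pi$, truncated to $[-w,w]$. If a reading admits no estimate, its score is 0.
3. Compute a feasible string by Proposition 1. Let $\hat q_t$ be the cost of its letter in period $t$.
4. Output $\tilde q=(1-\alpha)\hat q+\alpha c$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\kappa$ and a positive integer $1/\varepsilon$. Algorithm 1 runs in polynomial time and outputs a tariff $\tilde q\in P$ with*

$$F_p(\tilde q)\ge\mathrm{OPT}-\varepsilon\bar qE.$$

*The same lower bound holds for the profit from every response with regret at most $\varepsilon^2\bar qE/200$.*

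**Proof.** There are at most $mT$ probes, so the running time is polynomial. Since $\hat q$ and $c$ belong to $P$, so does $\tilde q$.

Let $q\in P$ produce $\sigma$. The vectors $\pi\circ\sigma$ and $\pi'\circ\sigma$ are within $\delta$ of $q$ and $q^\alpha$, respectively. For each of the two values in $\Phi(q)$, rounding the prices causes an error of at most $\delta E$ by (1). Cutting the storage units adds at most $5\delta E$, and estimation at most $6\delta E$. Truncating a score cannot increase its error, because the true difference lies in $[-w,w]$ by (1). So the total score of $\sigma$ is within $24\delta E$ of $\Phi(q)$.

Apply this to $\hat q$ and to an optimistic optimal tariff $q^\star$. Proposition 1 and Lemma 1 give

$$\Phi(\hat q)\ge\Phi(q^\star)-49\delta E\ge\alpha\,\mathrm{OPT}-49\delta E.$$

Let $x$ have regret at most $\delta E$ at $\tilde q$. By Lemma 1 and $\mathrm{OPT}\le E$,

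$$p(\tilde q,x)\ge(1-\alpha)\Big(\mathrm{OPT}-\frac{50\delta E}{\alpha}\Big)\ge\mathrm{OPT}-\alpha E-\frac{50\delta E}{\alpha}=\mathrm{OPT}-\varepsilon E.\qquad\square$$

**Corollary 1.** *Suppose that all followers are single-peaked loads with $D_i^l=D_i^u$. In place of Assumption 2, suppose that $c+\omega\bar q\mathbf 1\in P$ for a fixed rational $\omega>0$. Then, for every fixed $\varepsilon>0$, a feasible tariff with pessimistic profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.*

**Proof.** Every response buys exactly $E$ units, so $\mathrm{OPT}\ge\omega\bar qE$. Replacing $c$ by $c+\omega\bar q\mathbf 1$ lowers every profit by the same constant and establishes Assumption 2. Apply Theorem 2 with accuracy at most $\varepsilon\omega$. □

## 7. Limits of Approximability

Call $q\in P$ *$\varepsilon$-good* if $F_o(q)\ge\sup_PF_p-\varepsilon\bar qE$. This requirement is weaker than the guarantee of Theorem 2.

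**Theorem 3.** *There is an $\varepsilon_0>0$ such that finding an $\varepsilon$-good tariff is NP-hard, even with single-period loads only, in each of the following cases:*

*(a) $\varepsilon=\varepsilon_0$, $c\in P$, and the utilities have at most two peaks;*

*(b) $\varepsilon=\varepsilon_0$, the utilities are monotone, and $c\in P$ is not required;*

*(c) $1/\varepsilon$ is part of the input in unary, $c\in P$, and the utilities are monotone.*

**Proof.** Take a cubic graph on the vertices $1,\dots,n$, with minimum vertex cover size $\tau\ge n/2$. Vertex cover in cubic graphs is APX-hard [16]. So, for some $\gamma>0$, finding a cover of size at most $\tau+\gamma n$ is NP-hard.

For a vertex set $S$, let $f(S)$ be $2n-|S|$ plus the number of edges covered by $S$. Adding one end of each uncovered edge gives a cover of size at most $7n/2-f(S)$. A minimum cover has $f=7n/2-\tau$.

Each construction has one load per vertex and one per edge, with $r_i=D_i^u=1$, $D_i^l=0$ and the full horizon as window. Thus $E=5n/2$. The average cap is made redundant by $Q=\bar q$.

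(a) This is the construction of [8]. The periods are the vertices, $c=q^l=0$, and $q_t^u=2$. A vertex load has utility 2 in its own period, and an edge load has utility 1 at its two ends. All other utilities are $-1$.

For $S=\{t:q_t\le1\}$, it holds that $F_o(q)\le f(S)$. Prices just below 1 on a minimum cover and just below 2 elsewhere show that $\sup F_p\ge7n/2-\tau$. Hence an $\varepsilon$-good tariff yields a cover of size at most $\tau+5\varepsilon n$.

(b) Add a period $n+1$. Put $Y=4n+7$ and $g_t=2Y+4t$, and require $g_t\le q_t\le g_t+3$. Then $\bar q=3Y$. Let $c_t=g_t-Y$ for $t\le n$, and $c_{n+1}=g_{n+1}-2Y$.

The utilities are $u_{it}=g_t+v_{it}$. A vertex load has $v=3$ in its own period and $v=1$ in period $n+1$. An edge load has $v=1$ at its two ends. All other entries are $-1$, so the utilities are non-decreasing in $t$.

Let $S=\{t\le n:q_t\le g_t+1\}$. The load of a vertex in $S$ buys in its own period, and an edge load can buy only if $S$ covers its edge. Hence $F_o(q)\le Yf(S)+3E$. Conversely, set $q_t=g_t$ on a minimum cover and in period $n+1$, and $q_t=g_t+3$ elsewhere. This gives $F_p(q)\ge Y(7n/2-\tau)$. An $\varepsilon$-good tariff therefore yields a cover of size at most $\tau+15\varepsilon n/2+2$. For large $n$, the choice $\varepsilon_0=\gamma/8$ proves (a) and (b).

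(c) In the instance of (a), add $4t$ to $u_{it}$, $c_t$, $q_t^l$ and $q_t^u$. The utilities become increasing, the profits are unchanged, and $\bar q=4n+2$. For $\varepsilon<1/(\bar qE)$, an $\varepsilon$-good tariff yields a minimum cover. □

## 8. Conclusions and Managerial Implications

This paper gave two approximation schemes for bilevel tariff optimization with arbitrarily many consumers and periods. Both guarantee the profit under adverse tie-breaking, measured against the optimum under favorable tie-breaking. For loads with constant power limits and a feasible wholesale tariff, one peak per utility permits an arbitrarily small loss per unit of demand, while two peaks do not, unless P = NP.

### 8.1. Managerial Implications

Under Assumptions 1 and 2, the number and diversity of the consumers are no obstacle to polynomial-time approximation. Lemma 1 also gives a rule that works with any solver. If the wholesale price is an admissible tariff, then moving a profitable optimistic tariff a fraction $\alpha$ towards it secures a $1-\alpha$ share of the predicted profit, however ties are broken.

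### 8.2. Directions for Future Research

The exponents of the schemes are polynomial in $1/\varepsilon$ and $1/\kappa$, and too large for direct use. No computational experiments were performed. It remains open whether a running time of the form $g(\varepsilon,\kappa)$ times a fixed polynomial is possible, and whether the relative guarantee of Theorem 1 extends to multi-period loads. Generators or batteries controlled by the leader make the profit nonlinear in the load, and are not covered here.
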